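\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\vio}{\mathsf{vio}}
\newcommand{\ra}{\rightarrow}

\title{Short Proofs for Soft Repairing with a Single FD or Two Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft repairing asks for a subset of a database that minimizes the weight of the deleted facts plus a penalty for each remaining violation of a functional dependency (FD). For a fixed schema and nonnegative rational weights, Carmeli, Grohe, Kimelfeld, Livshits and Tibi gave polynomial-time algorithms in two cases: a single FD (more generally, an FD set that their L/C simplification empties), and a matching constraint. We give simpler proofs of both results. For a matching constraint, we let every fact choose between its two key values, where the first means ``keep'' and the second means ``delete.'' One binomial identity then turns the task into a single assignment problem, in place of a family of flow networks. The argument applies to any two key constraints, and a short variant of it uses no external result. For the other case, one recurrence over two-way splits handles the single FD and its generalization together.
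\end{abstract}

\section{Introduction}

When integrity constraints are only expected to hold for most of the data, it can be better to tolerate a violation than to lose a reliable fact. \emph{Soft repairing} expresses this tradeoff through weights. We pay the weight of a fact for deleting it, we pay the weight of a functional dependency (FD) for each surviving pair of facts that violates it, and we look for the cheapest subset of the database.

If violations are forbidden, the complexity of the problem is known for every FD set, by the dichotomy of Livshits, Kimelfeld and Roy~\cite{LKR}. For soft constraints, De Sa et al.~\cite{DeSa} solved the case of one key. Carmeli, Grohe, Kimelfeld, Livshits and Tibi~\cite{CGKLT} then established tractability for two types of FD sets. These are the main results of their paper, and we prove both again at full strength. As in their work, the schema and the FDs are fixed, and the weights are nonnegative rationals given in the input. Our comparisons and theorem numbers refer to the arXiv version of~\cite{CGKLT}.

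The first type is a single FD and, more generally, an FD set that can be emptied by their \emph{L/C simplification}. Carmeli et al.\ give one dynamic program over blocks and subblocks for a single FD, and a second one, with four parameters, for the generalization. We keep their idea of tabulating the best subset of each size. We observe that the penalty of a pair of facts depends only on the first attribute where they differ, in a suitable order. Hence, the database can be cut in two so that all crossing pairs have the same penalty, and one recurrence proves both statements. This is a weighted form of the familiar dynamic program for cographs (see Corneil and Perl~\cite{CP}).

The second type, a \emph{matching constraint}, has the more involved proof, and here lies our main simplification. The basic example is $\{A\ra B,B\ra A\}$ over $R(A,B)$. Carmeli et al.\ build a layered network for every possible size of the solution, compute an integral minimum cost maximum flow in each, and translate between flows and subsets in both directions. A further reduction takes care of general schemas. The network is there because a kept fact is charged at \emph{two} key values, and flow conservation keeps the two charges consistent. We remove this coupling by counting the kept facts at the first key and the \emph{deleted} facts at the second. Every fact is then counted in exactly one place, and what remains is to assign $n$ facts to $2n$ seats. The proof works directly over the given schema and for any two keys.

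Other routes to this result follow from work on convex costs. The shortest that we know merges the networks of~\cite{CGKLT} into one by the textbook treatment of convex cost flows~\cite[Chapter~14]{AMO}. One can also apply the theorem of Cooper and \v{Z}ivn\'y on renamable cross-free convex constraints~\cite[Section~4.5]{CZ}. Both routes rest on integral minimum cost flows. Convex degree penalties in general graphs have been reduced to weighted matchings and factors by Apollonio and Seb\H{o}~\cite{AS}, Deza and Onn~\cite{DO}, and Meunier and Onn~\cite{MO}. Our reduction needs only weighted bipartite matching, which is a special case of the theorem itself. Moreover, the decoupled problem is simple enough to solve from scratch, and doing so gives a complete proof that cites no algorithm and no integrality or duality theorem.

The ingredients have precedents, and our contribution is the short proof that they yield together. Reading a bipartite subgraph as an orientation is classical (see, e.g., Frank and Murota~\cite{FM}), and counting the complement on one side is an instance of the renaming in~\cite{CZ}. Numbered seats come from scheduling~\cite{Horn,BCS} and semi-matchings~\cite{HLLT}, and their costs $0,w,2w,\dots$ also appear in the networks of~\cite{CGKLT}. Our direct algorithm adapts the price updates of the Hungarian method~\cite{Kuhn}.

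Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:prelim} recalls the assignment problem. Sections~\ref{sec:single} and~\ref{sec:matching}, which are independent of each other, treat the two types of FD sets. Section~\ref{sec:conclusions} discusses where the arguments stop.

\section{Formal Setup}\label{sec:setup}

We use the model of Carmeli et al.~\cite{CGKLT}.

\subsection{Databases and FDs}

Fix a relation schema with a finite set $U$ of attributes. A \emph{fact} $f$ gives a value $f[A]$ to each $A\in U$, and a \emph{database} $D$ is a finite set of facts. Thus, distinct facts differ on some attribute. We write $n=|D|$ and assume that $n\geq 1$.

An FD has the form $X\ra Y$ with $X,Y\subseteq U$. It is \emph{trivial} if $Y\subseteq X$, and it is a \emph{key constraint} if $X\cup Y=U$. An unordered pair of facts \emph{violates} $X\ra Y$ if the two agree on every attribute of $X$ and differ on some attribute of $Y$. We write $\vio(E,\varphi)$ for the set of pairs in $E$ that violate the FD $\varphi$.

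\subsection{Problem Definition: Soft Repairing}

Let $\Delta$ be a set of FDs. Given weights $w_f$ for the facts and $w_\varphi$ for the FDs, a subset $E\subseteq D$ has the cost
\[
\cost(E\mid D)=\sum_{f\in D\setminus E}w_f+\sum_{\varphi\in\Delta}w_\varphi\,|\vio(E,\varphi)|.
\]

\begin{problem}[Soft Repairing for $\Delta$]
The input is a database $D$ and nonnegative rational weights, written in binary, for its facts and for the FDs of $\Delta$. The output is an \emph{optimal subset}, namely a set $E\subseteq D$ that minimizes $\cost(E\mid D)$.
\end{problem}

After multiplying by the product of the denominators, we may assume that the weights are integers. An \emph{operation} is an arithmetic operation or a comparison. All numbers in our algorithms are integers of polynomial length, so a polynomial number of operations means polynomial time.

\section{Preliminary Complexity Analysis}\label{sec:prelim}

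A database over $R(A,B)$ is the edge set of a bipartite graph. If each of $A\ra B$ and $B\ra A$ weighs more than all of the facts together, then the optimal subsets are exactly the matchings of maximum weight. So, every algorithm for matching constraints has to solve weighted bipartite matching. We use this classical problem in the following form, known as the \emph{assignment problem}.

\begin{theorem}[\cite{Kuhn,Munkres,BL}]\label{thm:assignment}
Given a bipartite graph with integer edge costs (of any sign) in which some matching covers the left side, a cheapest such matching can be found in polynomial time.
\end{theorem}

This is the only external result that we use, and Section~\ref{sec:direct} shows how to do without it.

\section{Algorithm for a Single Functional Dependency}\label{sec:single}

We first prove Theorem~6 of~\cite{CGKLT}, with an explicit bound.

\begin{theorem}\label{thm:single}
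If $\Delta$ consists of one FD, then an optimal subset can be found with $O(n^2)$ operations, and hence in polynomial time.
\end{theorem}

Given an order $A_1,\dots,A_m$ of $U$, the \emph{level} of a pair of distinct facts is the least $\ell$ such that they differ on $A_\ell$. The order is \emph{good} for $\Delta$ if pairs of the same level always violate the same FDs of $\Delta$. For a single FD $X\ra Y$, list $X$ first, then $Y\setminus X$, and then the other attributes. This order is good, since a pair is a violation exactly when its first difference lies in $Y\setminus X$. It therefore suffices to prove the following.

\begin{lemma}\label{lem:good}
If $\Delta$ has a good order, then an optimal subset can be found with $O(n^2)$ operations.
\end{lemma}

\begin{proof}
For $S\subseteq D$ and $0\le k\le |S|$, let $C_S[k]$ be the least value of $\cost(E\mid S)$ over the $k$-element subsets $E$ of $S$. We compute the table $C_D$ recursively. If $S=\{f\}$, then $C_S[0]=w_f$ and $C_S[1]=0$.

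If $|S|\geq2$, let $A_\ell$ be the first attribute that is not constant on $S$. Choose one of its values in $S$, let $P$ consist of the facts of $S$ with this value, and let $Q=S\setminus P$. Both parts are nonempty, and every pair with one fact in each part has level $\ell$. All of these pairs thus violate the same FDs, whose total weight $\lambda$ can be read off any one pair. Keeping $i$ facts of $P$ and $j$ facts of $Q$ leaves $ij$ such pairs, so
\[
C_S[k]=\min\bigl\{\,C_P[i]+C_Q[j]+\lambda ij \;:\; i+j=k,\ 0\le i\le|P|,\ 0\le j\le|Q|\,\bigr\}.
\]
The optimal cost is $\min_k C_D[k]$, and tracing the minimizers back gives an optimal subset.

There are $n-1$ splits, each found with $O(n)$ operations. A split examines $(|P|+1)(|Q|+1)\le4|P||Q|$ pairs $(i,j)$. The products $|P||Q|$ sum to $\binom n2$, as every two facts are separated exactly once.
\end{proof}

\subsection{Extension}

An \emph{L/C step}~\cite{CGKLT} first discards the trivial FDs. If any FD remains, it selects an attribute $A$ such that each remaining FD $X\ra Y$ has either $A\in X$, or $X=\emptyset$ and $A\in Y$. It then erases $A$ from all of the FDs. The next statement is Theorem~7 of~\cite{CGKLT}, again with an explicit bound, and it needs no further algorithm.

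\begin{theorem}\label{thm:lc}
If some sequence of L/C steps empties $\Delta$, then an optimal subset can be found with $O(n^2)$ operations, and hence in polynomial time.
\end{theorem}

\begin{proof}
List the attributes in the order of their erasure, followed by those never erased. By Lemma~\ref{lem:good}, it suffices to show that this order is good.

Fix $\varphi\in\Delta$ and a level $\ell$, and let $\varphi'$ be $\varphi$ with $A_1,\dots,A_{\ell-1}$ erased. A pair of level $\ell$ agrees on these attributes, so it violates $\varphi$ if and only if it violates $\varphi'$. If $\varphi'$ is trivial, no pair violates it. Otherwise, since erasing attributes preserves triviality, $\varphi'$ is still present when the $\ell$th step selects $A_\ell$. Then either $A_\ell$ is on its left side, and no pair of level $\ell$ violates it, or its left side is empty and $A_\ell$ is on its right side, and every pair of level $\ell$ violates it.
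\end{proof}

\section{Algorithm for Matching Constraints}\label{sec:matching}

A \emph{matching constraint} is a set of two key constraints $X\ra Y$ and $X'\ra Y'$ such that $X\cup X'=U$. Theorem~14 of~\cite{CGKLT} states that soft repairing is tractable for such sets. Our proof does not need the condition $X\cup X'=U$.

\begin{theorem}\label{thm:keys}
If $\Delta$ consists of two key constraints, and in particular if it is a matching constraint, then an optimal subset can be found in polynomial time.
\end{theorem}

Let $\varphi=X\ra Y$ and $\psi=X'\ra Y'$ be the two keys. Partition $D$ by the values on $X$ into \emph{keep blocks}, and by the values on $X'$ into \emph{delete blocks}. Blocks of different kinds are regarded as distinct even if they contain the same facts, so each fact belongs to exactly two blocks. Let $w_K=w_\varphi$ for a keep block $K$, and $w_K=w_\psi$ for a delete block $K$. Two distinct facts violate a key constraint exactly when they agree on its left side. Hence,
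\begin{equation}\label{eq:blocks}
\cost(E\mid D)=\sum_{f\in D\setminus E}w_f+\sum_K w_K\binom{|E\cap K|}{2}.
\end{equation}

A \emph{placement} $\sigma$ sends each fact to one of its two blocks. The \emph{load} $n_K$ is the number of facts sent to $K$, and $E_\sigma$ is the set of facts sent to their keep blocks. The map $\sigma\mapsto E_\sigma$ is a bijection between the placements and the subsets of $D$. For $f\in K$, define
\[
c(f,K)=\begin{cases}
0 & \text{if $K$ is a keep block,}\\
w_f-(|K|-1)\,w_\psi & \text{if $K$ is a delete block.}
\end{cases}
\]

\begin{lemma}\label{lem:flip}
Every placement $\sigma$ satisfies $\cost(E_\sigma\mid D)=w_\psi|\vio(D,\psi)|+\Phi(\sigma)$, where
\[
\Phi(\sigma)=\sum_{f\in D}c(f,\sigma(f))+\sum_K w_K\binom{n_K}{2}.
\]
\end{lemma}

\begin{proof}
A keep block $K$ has $|E_\sigma\cap K|=n_K$. A delete block $K$ has $|E_\sigma\cap K|=|K|-n_K$, and
\[
\binom{|K|-n_K}{2}=\binom{|K|}{2}-n_K(|K|-1)+\binom{n_K}{2}.
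\]
Substitute this into~\eqref{eq:blocks}. The first terms contribute $w_\psi|\vio(D,\psi)|$ in total. The middle term contributes $-(|K|-1)w_\psi$ for each fact $f$ sent to $K$, which together with its deletion cost $w_f$ is $c(f,K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keys}]
By Lemma~\ref{lem:flip}, it suffices to minimize $\Phi$. Give each block $K$ its own \emph{seats}, numbered $0,\dots,|K|-1$, and allow a fact $f\in K$ to take seat $i$ of $K$ at the cost
\[
c(f,K)+i\,w_K .
\]
An assignment of all facts to distinct seats induces a placement, and every placement arises in this way because $n_K\le|K|$. The least possible sum of $n_K$ distinct seat numbers is $0+1+\dots+(n_K-1)=\binom{n_K}{2}$. As $w_K\ge0$, the cheapest assignment that induces a given $\sigma$ costs exactly $\Phi(\sigma)$. So, a cheapest assignment overall, which Theorem~\ref{thm:assignment} provides, induces a placement that minimizes $\Phi$.
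\end{proof}

\begin{example}
Let $\varphi=A\ra B$ and $\psi=B\ra A$ have the weights $1$ and $4$. Let $D$ consist of $f_1=(a_1,b_1)$, $f_2=(a_1,b_2)$ and $f_3=(a_2,b_2)$, with the weights $3$, $5$ and $2$. Naming each block by its key value, we get the following seat costs.
\[
\begin{array}{c|ccc|ccc}
 & \multicolumn{3}{c|}{\text{keep}} & \multicolumn{3}{c}{\text{delete}}\\
 & (a_1,0)&(a_1,1)&(a_2,0)&(b_1,0)&(b_2,0)&(b_2,1)\\\hline
f_1&\boxed{0}&1& &3& & \\
f_2&0&\boxed{1}& & &1&5\\
f_3& & &0& &\boxed{-2}&2
\end{array}
\]
The marked assignment is a cheapest one, and it costs $-1$. Hence, $\{f_1,f_2\}$ is an optimal subset, with the cost $4-1=3$. Indeed, it pays $2$ for deleting $f_3$ and $1$ for violating $\varphi$.
\end{example}

\subsection{A Variant without External Results}\label{sec:direct}

The proof of Theorem~\ref{thm:keys} is complete. To show that little is hidden in Theorem~\ref{thm:assignment}, we now minimize $\Phi$ directly, with $O(n^3)$ operations. Seats are not needed for this.

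Give each block $K$ a \emph{price} $p_K$, and call $c(f,K)+p_K$ the \emph{charge} of $f$ at $K$. A placement of some of the facts, together with prices, is \emph{stable} if:
\begin{itemize}
\item[(S1)] the charge of every placed fact at its current block is at most its charge at its other block;
\item[(S2)] $(n_K-1)\,w_K\le p_K\le n_K\,w_K$ for every block $K$.
\end{itemize}

\begin{lemma}\label{lem:stable}
A stable placement $\sigma$ of all of $D$ minimizes $\Phi$.
\end{lemma}

\begin{proof}
Let $h_K(k)=w_K\binom k2-kp_K$. For every placement $\tau$, with loads $n'_K$, we have
\[
\Phi(\tau)=\sum_{f\in D}\bigl(c(f,\tau(f))+p_{\tau(f)}\bigr)+\sum_K h_K(n'_K),
\]
since the prices cancel. The choice $\tau=\sigma$ minimizes each term separately. For the first sum, this is (S1). For the second, (S2) shows that $h_K(k+1)-h_K(k)=kw_K-p_K$ is nonpositive for $k<n_K$ and nonnegative for $k\ge n_K$.
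\end{proof}

The empty placement with zero prices is stable. We add the facts one by one using Algorithm~\ref{alg:insert}. During a call, $n_K$ denotes the load \emph{before} the call, and (S2) refers to these numbers.

\begin{algorithm}[ht]
\caption{$\mathsf{Insert}(g)$}\label{alg:insert}
\begin{algorithmic}[1]
\STATE place $g$ in a block $K_0$ where its charge is least; let $T$ be the tree with the single node $K_0$
\LOOP
\STATE raise the prices of all blocks in $T$ by the largest common amount that preserves (S1) and (S2)
\IF{$p_K=n_Kw_K$ for some $K$ in $T$}
\STATE move each fact that labels an edge on the path from $K_0$ to $K$ to its other block, and stop
\ENDIF
\STATE find a fact $f$ placed in a block of $T$ whose other block $L$ is outside $T$ and has the same charge
\STATE add $L$ to $T$ as a child of the current block of $f$, and label the new edge by $f$
\ENDLOOP
\end{algorithmic}
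\end{algorithm}

\begin{lemma}\label{lem:insert}
Given a stable placement of $S\subseteq D$ and a fact $g\in D\setminus S$, Algorithm~\ref{alg:insert} produces a stable placement of $S\cup\{g\}$ with $O(n^2)$ operations.
\end{lemma}

\begin{proof}
After line~1, condition (S1) holds for $g$ as well. Only two kinds of inequalities limit the raise in line~3: the bound $p_K\le n_Kw_K$ for a block of $T$, and (S1) for a fact placed in $T$ whose other block is outside $T$. The raise is the least slack among these, so one of them becomes an equality. Thus, if the test in line~4 fails, the fact $f$ of line~6 exists. Every round except the last adds a block to $T$, so there are at most $2n$ rounds, of $O(n)$ operations each.

A fact that labels an edge has both of its blocks in $T$, so its two charges stay equal. The moves of line~5 therefore preserve (S1). Each of them takes a fact from a parent to its child. Together with the arrival of $g$ at $K_0$, they increase the load of $K$ by one and change no other load. Since $p_K=n_Kw_K$, condition (S2) holds for the new load $n_K+1$.
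\end{proof}

The prices remain integers between $0$ and $n\cdot\max\{w_\varphi,w_\psi\}$. So, the $n$ insertions take $O(n^3)$ operations on numbers of polynomial length. By Lemmas~\ref{lem:flip} and~\ref{lem:stable}, the final placement $\sigma$ gives an optimal subset $E_\sigma$.

\section{Conclusions and Open Problems}\label{sec:conclusions}

Each of the two tractable cases of Carmeli et al.\ rests on one observation. If L/C steps empty the FD set, the penalty of a pair is determined by its first difference. If the FD set consists of two keys, keeping a fact and deleting it can be charged to different blocks. We have not revisited the hardness and approximation results of~\cite{CGKLT}.

\paragraph{Open Problems.}
Our arguments do not settle the three cases that~\cite{CGKLT} singles out as open. The sets $\{A\ra B,A\ra C\}$ and $\{\emptyset\ra A,B\ra C\}$ have no good order. Over $R(A,B,C)$, Theorem~\ref{thm:keys} covers $\{A\ra BC,B\ra AC\}$ but not $\{A\ra B,B\ra A\}$. For the latter, two facts in the same block need not conflict, and Equation~\eqref{eq:blocks} fails.

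\end{document}
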